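# On the possible convergence curves of the Douglas–Rachford operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** For a solvable inclusion with two maximal monotone operators, the progress of the Douglas–Rachford method is recorded by two sequences: the residuals and the distances to the fixed-point set. We determine, up to constant factors, all pairs of positive sequences that arise in this way in Hilbert spaces, for any relaxation parameters that stay bounded away from 2 and have a divergent sum. These pairs are characterized by the estimates of He and Yuan, triangle inequalities, and one further inequality. The latter is a convergence rate in which the squared initial distance is replaced by a harmonic mean of the squared distances along the iteration. Up to constant factors, every such pair is produced by minimizing a Lipschitz convex function over a subspace of $\ell^2$, and any finite part of it by a polyhedral problem in $\mathbb R^n$ with $n$ large enough. For the unrelaxed method in $\ell^2$, every positive nonincreasing square-summable sequence is a residual sequence up to a factor $1+o(1)$.

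**Keywords** Douglas–Rachford operator splitting method · Convergence rate · Prescribed convergence curves · Krasnosel'skiĭ–Mann iteration

**Mathematics Subject Classification** 90C25 · 65K10 · 47H05 · 47H09

## 1 Introduction

Let $A$ and $B$ be maximal monotone operators in a real Hilbert space $\mathcal H$, and suppose that the inclusion

$$0\in A(u)+B(u) \tag{1.1}$$

has a solution. Fix $\lambda>0$. Write $J_T^\lambda=(I+\lambda T)^{-1}$ and $R_T^\lambda=2J_T^\lambda-I$ for $T=A,B$, and set

$$e(z,\lambda)=\tfrac12\big(z-R_A^\lambda\circ R_B^\lambda(z)\big),\qquad Z^*=\{z:\ e(z,\lambda)=0\}. \tag{1.2}$$

The set $Z^*$ is nonempty, closed and convex, and $J_B^\lambda$ maps it onto the solution set of (1.1), see [1]. The Douglas–Rachford method [7,15], in the relaxed form of [8], reads

$$z^{k+1}=z^k-\gamma_k\,e(z^k,\lambda),\qquad u^k=J_B^\lambda(z^k). \tag{1.3}$$

The original method has $\gamma_k\equiv1$. Throughout, $\{\gamma_k\}$ is a given sequence with

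$$0<\gamma_k\le\bar\gamma<2,\qquad \sum_{k=0}^\infty\gamma_k=\infty. \tag{1.4}$$

There are two natural measures of the accuracy of $z^k$, the computable residual and the true error:

$$E_k=\|e(z^k,\lambda)\|,\qquad D_k=\operatorname{dist}(z^k,Z^*).$$

For $\gamma_k\equiv\gamma$, He and Yuan [13] showed that $\{E_k\}$ is nonincreasing and square-summable, and deduced the rate

$$E_k^2\le\frac{D_0^2}{\gamma(2-\gamma)(k+1)}. \tag{1.5}$$

For the proximal point algorithm, an estimate of this kind goes back to [2].

Much later work concerns the sharpness of (1.5). The best constant for $\gamma=1$ was found in [12]. The extremal problem there depends on $k$, as do the recent examples for the alternating direction method of multipliers in [5]. For a fixed problem, Davis and Yin [6] proved that $E_k=o(1/\sqrt k)$. They also constructed pairs of subspaces of $\ell^2$ for which $E_k$ is at least of order $k^{-b}$, for any given $b>1/2$, and pairs for which $D_k$ tends to zero arbitrarily slowly. In the examples of [3,4] the iterates do not converge in norm at all. Each of these results exhibits one particular behavior. They leave open which behaviors are possible in general, and whether residual and error obey laws that the analysis in [13] does not reveal.

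In this paper we answer both questions up to constant factors. Let $\{r_k\}$ and $\{d_k\}$ be positive and nonincreasing, with $r_{k+1}\ge(1-\gamma_k)r_k$. The sequences $\{E_k\}$ and $\{D_k\}$ have these properties unless the method terminates. We prove that $E_k$ and $D_k$ are comparable to $r_k$ and $d_k$ for some problem (1.1) if and only if there is $C\ge1$ such that

$$r_k^2+\sum_{j=k}^\infty\gamma_jr_j^2\le C\,d_k^2, \tag{1.6}$$

$$r_k^2\,\sum_{j=0}^k\frac{\gamma_j}{d_j^2}\le C, \tag{1.7}$$

$$d_k\le C\Big(d_l+\sum_{k\le j<l}\gamma_jr_j\Big) \tag{1.8}$$

for all $k\ge0$ and $k\le l\le\infty$. Here $d_\infty$ means $0$, whatever the limit of $\{d_k\}$ may be.

Condition (1.6) is the summability estimate of [13], and (1.8) is the triangle inequality. Condition (1.7) appears to be new. It strengthens (1.5) up to a constant and does not follow from the other two conditions. By our theorem, no further restriction exists at this level of precision. The examples needed for this lie in $\ell^2$, or in $\mathbb R^n$ with $n$ large if only finitely many iterations are prescribed. We also characterize the possible residual curves alone and, for constant $\gamma\in[1,2)$, the possible error curves alone.

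The question is modelled on the theorem of Greenbaum, Pták and Strakoš [11] that GMRES can have any nonincreasing residual curve; see [16] for residuals and errors of conjugate gradients. Our construction borrows three ideas. Specifying an operator only along the iterates is standard in performance estimation [17]. Monotone data are converted into a convex function by Fitzpatrick's formula [9]. Orbits that keep turning into new directions appear in the counterexamples of [10,14]. The main work is to steer such an orbit, at an irregular speed and an irregular distance from the solution, while keeping every pair of its points monotonically related.

## 2 Preliminaries

By a *run* we mean a solvable problem (1.1), in any Hilbert space, together with a sequence generated by (1.3). A run is *convex* if $\mathcal H=\ell^2$, $A$ is the normal cone of a closed subspace, and $B$ is the subdifferential of a Lipschitz convex function. It is *polyhedral* if $\mathcal H=\mathbb R^n$, $A$ is the normal cone of a subspace, and $B$ is the subdifferential of a maximum of finitely many affine functions. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants, and abbreviate $e^k=e(z^k,\lambda)$.

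We begin with the inequalities that every run satisfies. The first lemma collects Lemmas 2.2–2.4 and Corollary 2.1 of [13]. Their proofs concern a single step and use only the inner product, so they apply to $\mathcal H$ and to varying $\gamma_k$.

**Lemma 2.1** *The mapping $e(\cdot,\lambda)$ is firmly nonexpansive. For every run and every $z^*\in Z^*$,*

$$\langle z^k-z^*,e^k\rangle\ge E_k^2, \tag{2.1}$$

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\gamma_k(2-\gamma_k)E_k^2, \tag{2.2}$$

$$E_{k+1}^2\le E_k^2-\frac{2-\gamma_k}{\gamma_k}\|e^{k+1}-e^k\|^2. \tag{2.3}$$

The last term of (2.3) is discarded in the proof of (1.5). It says that the iterates cannot change direction without losing speed. Iterates that stay close to $z^*$ must change direction often, and this leads to the following rate.

**Lemma 2.2** *Let $z^*\in Z^*$ and $E_k>0$. Then*

$$E_k^2\sum_{j=0}^k\frac{\gamma_j}{\|z^j-z^*\|^2}\le\frac1{2-\bar\gamma}+\frac{6E_k}{\|z^k-z^*\|}\le\frac{13}{2-\bar\gamma}. \tag{2.4}$$

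*Proof* For $j\le k$ put

$$\Delta_j=\|z^j-z^*\|,\qquad w_j=e^j/E_j^2,\qquad h_j=\langle z^j-z^*,w_j\rangle .$$

By Lemma 2.1, $\Delta_j$ and $E_j$ are nonincreasing, $\Delta_j\ge E_j>0$, and $0\le h_j\le\Delta_j/E_k$. For $j<k$, (1.3) gives

$$\gamma_j=h_j-h_{j+1}+\langle z^{j+1}-z^*,w_{j+1}-w_j\rangle\le h_j-h_{j+1}+\Delta_j\|w_{j+1}-w_j\|, \tag{2.5}$$

and (2.3) gives

$$\|w_{j+1}-w_j\|^2=\frac{\|e^{j+1}-e^j\|^2}{E_j^2E_{j+1}^2}\le\frac{\gamma_j}{2-\bar\gamma}\Big(\frac1{E_{j+1}^2}-\frac1{E_j^2}\Big). \tag{2.6}$$

We divide (2.5) by $\Delta_j^2$ and sum over $j<k$. The left-hand side becomes $S=\sum_{j<k}\gamma_j\Delta_j^{-2}$. With $\Delta_{-1}=\infty$, summation by parts yields

$$\sum_{j<k}\frac{h_j-h_{j+1}}{\Delta_j^2}\le\sum_{j<k}h_j\Big(\frac1{\Delta_j^2}-\frac1{\Delta_{j-1}^2}\Big)\le\frac2{E_k}\sum_{j<k}\Big(\frac1{\Delta_j}-\frac1{\Delta_{j-1}}\Big)\le\frac2{E_k\Delta_k}.$$

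By (2.6),

$$\sum_{j<k}\frac{\|w_{j+1}-w_j\|}{\Delta_j}\le\frac S2+\sum_{j<k}\frac{\|w_{j+1}-w_j\|^2}{2\gamma_j}\le\frac S2+\frac1{2(2-\bar\gamma)E_k^2}.$$

Hence $E_k^2S\le(2-\bar\gamma)^{-1}+4E_k/\Delta_k$. The term $j=k$ in (2.4) adds at most $2E_k/\Delta_k$. The second inequality in (2.4) follows from $E_k\le\Delta_k$. □

For constant $\gamma$, bounding each $\|z^j-z^*\|$ in the sum by $\|z^0-z^*\|$ turns (2.4) into (1.5), apart from the term $6E_k/\|z^k-z^*\|$. Some such term is necessary, as is seen from $A=0$, $B=\partial|\cdot|$ on $\mathbb R$ with $\lambda=\gamma=k=1$ and $z^0=2$.

**Corollary 2.1** *Consider a run with $E_k>0$ for all $k$. Then $r_k=E_k$ and $d_k=D_k$ are positive and nonincreasing, $r_{k+1}\ge(1-\gamma_k)r_k$, and (1.6)–(1.8) hold with $C=52/(2-\bar\gamma)$.*

*Proof* Positivity, monotonicity and (1.6) follow from (2.1)–(2.3). Since $e(\cdot,\lambda)$ is nonexpansive, $\|e^{k+1}-e^k\|\le\gamma_kE_k$, so $E_{k+1}\ge(1-\gamma_k)E_k$.

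Let $P$ be the projection onto $Z^*$. For $j\le k$, (2.2) gives $\|Pz^k-Pz^j\|\le\|z^k-Pz^j\|\le D_j$. Thus $\|z^j-Pz^k\|\le2D_j$, and (1.7) follows from (2.4) with $z^*=Pz^k$.

For finite $l$, (1.8) is the triangle inequality. For $l=\infty$ we may assume that $\sum\gamma_jE_j<\infty$. Then $\{z^k\}$ converges in norm, and $E_k\to0$ by (1.4). So the limit lies in $Z^*$, and the triangle inequality applies again. □

We now prepare the converse. The next lemma rests on the function introduced in [9]. It reduces our task to the construction of a monotone set.

**Lemma 2.3** *Let $\mathcal X$ be a Hilbert space and $\mathcal G\subset\mathcal X\times\mathcal X$ a nonempty bounded monotone set. Let $A$ be the normal cone of $\mathcal X\times\{0\}$ in $\mathcal H=\mathcal X\times\mathcal X$, and let $B=\lambda^{-1}\partial F$, where*

$$F(v,w)=\sup_{(p',y')\in\mathcal G}\big\{\langle v,y'\rangle+\langle p',w\rangle-\langle p',y'\rangle\big\}.$$

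*Then $F$ is convex and Lipschitz. For $(p,y)\in\mathcal G$ and $z=(p+y,p+y)$,*

$$J_B^\lambda(z)=(p,y),\qquad e(z,\lambda)=(y,y). \tag{2.7}$$

*Proof* The affine functions defining $F$ have bounded coefficients, which gives the first claim. At $(v,w)=(p,y)$ the expression in braces equals $\langle p,y\rangle-\langle p-p',y-y'\rangle$. It is therefore largest for $(p',y')=(p,y)$. Hence $(y,p)\in\partial F(p,y)$, that is, $J_B^\lambda(z)=(p,y)$. It follows that $R_B^\lambda(z)=(p-y,y-p)$. As $R_A^\lambda$ changes the sign of the second component, (1.2) gives $e(z,\lambda)=(y,y)$. □

The directions of the residuals will be taken from a fixed screw line in the sense of [18]. It is associated with the function

$$G(t)=\frac{t}{(1+t^2)^2}.$$

**Lemma 2.4** *There are a separable infinite-dimensional real Hilbert space $\mathcal X$ and a $C^1$ curve $q:\mathbb R\to\mathcal X$ such that, for all $t,t'$,*

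$$\langle q(t),q(t')\rangle=G'(t-t'),\quad\|q(t)\|=1,\quad\|q'(t)\|=\sqrt{12},\quad\Big\|\int_t^{t'}q\Big\|\le1. \tag{2.8}$$

*Moreover, $G(t)/t$ is positive and decreasing for $t>0$, $G'\ge1/2$ on $[0,1/4]$, and*

$$|G''(t)|\le15\,G(t')\qquad\text{whenever }0\le t\le t'\le t+\tfrac1{10}. \tag{2.9}$$

*Proof* Let $\mathcal X$ be the complex $L^2$ space of the probability measure $\frac12\omega^2e^{-\omega}d\omega$ on $(0,\infty)$, with the real part of its inner product. Let $q(t)$ be the function $\omega\mapsto e^{\mathrm i\omega t}$. The inner product of $q(t)$ and $q(t')$ depends only on $t-t'$, and

$$\langle q(t),q(0)\rangle=\operatorname{Re}(1-\mathrm it)^{-3}=\frac{1-3t^2}{(1+t^2)^3}=G'(t).$$

Further, $\|q'(t)\|^2=\frac12\int_0^\infty\omega^4e^{-\omega}d\omega=12$ and $\|\int_0^hq\|^2=2\int_0^hG=h^2/(1+h^2)$. This proves (2.8).

The claims on $G(t)/t$ and $G'$ can be read off the formulas. For $t\ge0$,

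$$|G''(t)|=\frac{12t\,|t^2-1|}{(1+t^2)^4}\le12\,G(t).$$

Since $(\log G)'\ge-2$ on $(0,\infty)$ and $12e^{1/5}<15$, we obtain (2.9). □

The following lemma is the core of the paper. In it, $s_k$ is the residual and $\sigma_k$ acts as the radius of curvature of the orbit. Both have to decrease at a minimal rate, and no smoothness is required of either.

**Lemma 2.5** *Let $\{s_k\}$ and $\{\sigma_k\}$ be positive, put $\alpha_k=100\gamma_ks_k^2/\sigma_k^2$, and assume that for all $k$*

$$40s_k\le\sigma_k,\qquad(1-\gamma_k)s_k\le s_{k+1}\le(1-\alpha_k)s_k,\qquad\sigma_{k+1}\le(1-\alpha_k)\sigma_k. \tag{2.10}$$

*With the convention $\sigma_\infty=0$, define*

$$\hat\sigma_k=\inf_{k\le l\le\infty}\Big(\sigma_l+\sum_{k\le j<l}\gamma_js_j\Big).$$

*Then there is a convex run such that, for all $k$,*

$$E_k=s_k,\qquad\hat\sigma_k/24\le D_k\le2\sigma_k, \tag{2.11}$$

*and $\|u^k-u^l\|\ge\frac12\|z^k-z^l\|$ for all $k,l$. For every $N$ there is also a polyhedral run satisfying (2.11) for $k\le N$.*

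*Proof* **Step 1: the orbit.** By (2.10), $\alpha_i\le1/8$. Define

$$\rho_i=\sigma_i\sqrt{1-\alpha_i},\qquad\ell_i=s_{i+1}-(1-\gamma_i)s_i,\qquad\theta_i=\frac{\ell_i}{\rho_i},\qquad\eta_i=\frac{15s_i\theta_i}{\rho_i}.$$

We have $0\le\ell_i\le\gamma_is_i$ and $\rho_i^2\ge\frac78\sigma_i^2$. Therefore $0\le\theta_i\le1/10$ and $0\le\eta_i\le\alpha_i/4$. This implies $(1+\eta_i)\rho_i\le\sigma_i$, and (2.10) implies $\sigma_{i+1}\le\sqrt{1-\alpha_i}\,\rho_i$. Consequently

$$s_{i+1}\le(1-2\eta_i)s_i,\qquad\rho_{i+1}\le(1-2\eta_i)\rho_i,\qquad(1+\eta_{i+1})\rho_{i+1}\le\rho_i. \tag{2.12}$$

Let $\phi_k=\sum_{i<k}\theta_i$. Starting from any $x_0\in\mathcal X$, set

$$y_k=s_k\,q(\phi_k),\qquad x_{k+1}=x_k-\gamma_ky_k,\qquad p_k=x_k-y_k.$$

On $[\phi_i,\phi_{i+1}]$ the affine function $m_i(t)=(1-\gamma_i)s_i+\rho_i(t-\phi_i)$ runs from $(1-\gamma_i)s_i$ to $s_{i+1}$, so $|m_i|\le s_i$ there. The vector $p_i-p_{i+1}=y_{i+1}-(1-\gamma_i)y_i$ is the increment of $m_iq$ over this interval. Thus

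$$p_i-p_{i+1}=\rho_i\int_{\phi_i}^{\phi_{i+1}}q(t)\,dt+\int_{\phi_i}^{\phi_{i+1}}m_i(t)q'(t)\,dt. \tag{2.13}$$

**Step 2: monotonicity.** We claim that

$$\langle p_k-p_l,y_k-y_l\rangle\ge0\qquad\text{for all }k<l. \tag{2.14}$$

Put $h=\phi_l-\phi_k$. If $h=0$, then $p_k=p_l$ by (2.13). So let $h>0$ and $\kappa=G(h)/h$. By Lemma 2.4, $G(t)\ge\kappa t$ on $[0,h]$, with equality at both ends.

For $k\le i<l$, (2.13), (2.8) and (2.9) give

$$\langle p_i-p_{i+1},q(\phi_k)\rangle\ge\rho_i\big[(1-\eta_i)G(\phi_{i+1}-\phi_k)-G(\phi_i-\phi_k)\big], \tag{2.15}$$

$$\langle p_i-p_{i+1},q(\phi_l)\rangle\le\rho_i\big[(1+\eta_i)G(\phi_l-\phi_i)-G(\phi_l-\phi_{i+1})\big]. \tag{2.16}$$

Sum each inequality over $k\le i<l$, and consider an index $j$ with $k<j<l$. In the first sum, $G(\phi_j-\phi_k)$ has the coefficient $(1-\eta_{j-1})\rho_{j-1}-\rho_j$, which is nonnegative by (2.12). In the second sum, $G(\phi_l-\phi_j)$ has the coefficient $(1+\eta_j)\rho_j-\rho_{j-1}$, which is nonpositive by (2.12). The remaining terms involve only $G(0)$ and $G(h)$. Hence both summed inequalities stay valid when $G(t)$ is replaced by $\kappa t$. This yields

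$$\langle p_k-p_l,q(\phi_k)\rangle\ge\kappa(L-X),\qquad\langle p_k-p_l,q(\phi_l)\rangle\le\kappa(L+Y),$$

where

$$L=\sum_{k\le i<l}\ell_i,\qquad X=\sum_{k\le j\le i<l}\rho_i\eta_i\theta_j,\qquad Y=\sum_{k\le i\le j<l}\rho_i\eta_i\theta_j.$$

Therefore

$$\langle p_k-p_l,y_k-y_l\rangle\ge\kappa\big[(s_k-s_l)L-s_kX-s_lY\big]. \tag{2.17}$$

To bound $X$, let $\pi_{j,i}=\prod_{j\le\nu<i}(1-2\eta_\nu)$. By (2.12), $\rho_i\le\pi_{j,i}\rho_j$ and $\pi_{j,l}\ge s_l/s_j\ge s_l/s_k$. So

$$\sum_{i=j}^{l-1}\rho_i\eta_i\le\rho_j\sum_{i=j}^{l-1}\eta_i\pi_{j,i}=\frac{\rho_j}2(1-\pi_{j,l})\le\frac{\rho_j}2\Big(1-\frac{s_l}{s_k}\Big). \tag{2.18}$$

Multiplying by $\theta_j$ and summing over $j$, we get $s_kX\le\frac12(s_k-s_l)L$.

To bound $Y$, let $k\le i\le j$. Since $s_i\le s_k$ and $\rho_i\ge\rho_j$, (2.12) gives

$$\rho_i\eta_i\theta_j=\ell_is_i\,\frac{15\theta_j}{\rho_i}\le\ell_is_k\,\frac{\eta_j}{s_j}\le\frac{\ell_is_k}2\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big).$$

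Summing over $j$ and then over $i$, we get $s_lY\le\frac12(s_k-s_l)L$. These two bounds and (2.17) prove (2.14).

**Step 3: a solution point.** Sum (2.13) over $k\le i<l$. As $\{\rho_i\}$ is nonincreasing, the first terms form a nonnegative combination of the vectors $\int_{\phi_k}^{\phi_j}q$, $k<j\le l$, with total weight $\rho_k$. Its norm is at most $\rho_k$ by (2.8). By (2.18), the norms of the second terms add up to at most

$$\sqrt{12}\sum_is_i\theta_i=\frac{\sqrt{12}}{15}\sum_i\rho_i\eta_i\le\frac{\rho_k}8.$$

Hence $\|p_k-p_l\|\le\frac98\sigma_k$ for $l>k$. Also $s_l\to0$, because $s_{i+1}\le(1-100\gamma_is_i^2/\sigma_0^2)s_i$ and $\sum\gamma_i=\infty$.

The bounded sequence $\{p_l\}$ has a weak cluster point. After translating $x_0$, we may assume that this point is $0$. Passing to the limit along a subsequence in (2.14) and in the bound for $\|p_k-p_l\|$, we find

$$\langle p_k,y_k\rangle\ge0,\qquad\|x_k\|\le\tfrac98\sigma_k+s_k\le2\sigma_k.$$

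So the pairs $(p_k,y_k)/\sqrt2$, together with $(0,0)$, form a bounded monotone set $\mathcal G$. Take the operators of Lemma 2.3 for this set, identify $\mathcal X\times\mathcal X$ with $\ell^2$, and start from $z^0=(x_0,x_0)/\sqrt2$. By (2.7), $0\in Z^*$ and

$$z^k=\frac{(x_k,x_k)}{\sqrt2},\qquad e^k=\frac{(y_k,y_k)}{\sqrt2},\qquad u^k=\frac{(p_k,y_k)}{\sqrt2}.$$

Thus $E_k=s_k$ and $D_k\le2\sigma_k$. The bound $\|u^k-u^l\|\ge\frac12\|z^k-z^l\|$ follows from $x_k=p_k+y_k$.

**Step 4: no point of $Z^*$ is much closer.** Fix $k$, and write $\Sigma_l=\sum_{k\le i<l}\gamma_is_i$. We show that some finite $l=l(k)>k$ satisfies

$$\phi_{l-1}-\phi_k\le\tfrac14,\qquad\Sigma_l\ge\hat\sigma_k/6. \tag{2.19}$$

If $\phi_i-\phi_k\le1/4$ for all $i$, then any large $l$ will do, since $\hat\sigma_k\le\min\{\sigma_k,\Sigma_\infty\}$. Otherwise let $l$ be the first index with $\phi_l-\phi_k>1/4$. Then

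$$\Sigma_l\ge\sum_{k\le i<l}\rho_i\theta_i\ge\frac{\rho_{l-1}}4\ge\frac{\sigma_{l-1}}5,$$

and so $\hat\sigma_k\le\sigma_{l-1}+\Sigma_l\le6\Sigma_l$. This proves (2.19).

By (2.19) and Lemma 2.4,

$$\|z^k-z^l\|\ge\langle x_k-x_l,q(\phi_k)\rangle=\sum_{k\le i<l}\gamma_is_i\,G'(\phi_i-\phi_k)\ge\frac{\hat\sigma_k}{12}.$$

On the other hand, (2.2) gives $\|z^k-z^l\|\le2\|z^k-z^*\|$ for every $z^*\in Z^*$. Hence $D_k\ge\hat\sigma_k/24$.

Finally, let $N$ be given. Keep in $\mathcal G$ only $(0,0)$ and the pairs with index at most $\max_{k\le N}l(k)$, and replace $\mathcal X$ by the span of their components. Lemma 2.3 then gives a polyhedral run with the same iterates up to that index. The proof of (2.11) for $k\le N$ is unchanged. □

## 3 Main result

We can now describe all pairs of residual and error curves.

**Theorem 3.1** *Let $\{\gamma_k\}$ satisfy (1.4). Let $\{r_k\}$ and $\{d_k\}$ be positive and nonincreasing, with $r_{k+1}\ge(1-\gamma_k)r_k$. The following are equivalent.*

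(a) *Some run satisfies $E_k\asymp r_k$ and $D_k\asymp d_k$.*

(b) *Conditions (1.6)–(1.8) hold for some $C\ge1$.*

*If (b) holds, then for every $\epsilon\in(0,1/2]$ there is a convex run such that, for all $k$,*

$$(1-\epsilon)r_k\le E_k\le r_k,\qquad\frac{d_k}{48C}\le D_k\le120\sqrt{C/\epsilon}\;d_k. \tag{3.1}$$

*For every $N$ there is also a polyhedral run satisfying (3.1) for $k\le N$.*

*Proof* Conditions (1.6)–(1.8) are preserved, with another constant, when the sequences are replaced by comparable ones. So (a) implies (b) by Corollary 2.1.

Assume (b). We adjust both sequences so that Lemma 2.5 applies. Put

$$\omega_j=\frac{\gamma_jr_j^2}{d_j^2},\qquad V_j=\sum_{i\ge j}\gamma_ir_i^2,\qquad W_j=\sum_{i\le j}\frac{\gamma_i}{d_i^2}.$$

By (1.6) and (1.7), $V_j\le Cd_j^2$ and $W_j\le Cr_j^{-2}$. For $k<l$, summation by parts and the inequality $1-t\le-\log t$ give

$$\sum_{j=k}^{l-1}\omega_j\le\frac{V_k}{d_k^2}+\sum_{j=k+1}^{l-1}V_j\Big(\frac1{d_j^2}-\frac1{d_{j-1}^2}\Big)\le C\Big(1+2\log\frac{d_k}{d_l}\Big), \tag{3.2}$$

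$$\sum_{j=k}^{l-1}\omega_j\le W_{l-1}r_{l-1}^2+\sum_{j=k}^{l-2}W_j(r_j^2-r_{j+1}^2)\le C\Big(1+2\log\frac{r_k}{r_l}\Big). \tag{3.3}$$

Let $\beta_j=\epsilon\omega_j/(4C)$. Since $r_j^2\le Cd_j^2$, we have $\beta_j\le\gamma_j/8\le1/4$, and so $1-\beta_j\ge\exp(-2\beta_j)$. Then (3.2) and (3.3) imply

$$\prod_{j=k}^{l-1}(1-\beta_j)\ge\exp(-\epsilon/2)\,\max\Big\{\frac{r_l}{r_k},\frac{d_l}{d_k}\Big\}^{\epsilon}\ge(1-\epsilon)\max\Big\{\frac{r_l}{r_k},\frac{d_l}{d_k}\Big\}. \tag{3.4}$$

With $\Lambda=60\sqrt{C/\epsilon}$, define

$$s_l=\min_{k\le l}\;r_k\prod_{j=k}^{l-1}(1-\beta_j),\qquad\sigma_l=\Lambda\min_{k\le l}\;d_k\prod_{j=k}^{l-1}(1-\beta_j).$$

By (3.4),

$$(1-\epsilon)r_k\le s_k\le r_k,\qquad\Lambda d_k/2\le\sigma_k\le\Lambda d_k. \tag{3.5}$$

We check (2.10). First, (3.5) gives

$$\frac{s_k}{\sigma_k}\le\frac{2\sqrt C}\Lambda\le\frac1{40},\qquad\alpha_k\le\frac{400\,\omega_k}{\Lambda^2}\le\beta_k.$$

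Next, the definitions give

$$s_{k+1}=\min\{r_{k+1},(1-\beta_k)s_k\},\qquad\sigma_{k+1}\le(1-\beta_k)\sigma_k.$$

This proves the two upper bounds in (2.10). The lower bound $s_{k+1}\ge(1-\gamma_k)s_k$ is trivial if $\gamma_k\ge1$. Otherwise it follows from $r_{k+1}\ge(1-\gamma_k)r_k\ge(1-\gamma_k)s_k$ and $\beta_k\le\gamma_k$.

Lemma 2.5 therefore applies. By (3.5) and (1.8), $\hat\sigma_k\ge d_k/(2C)$. Now (2.11) and (3.5) yield (3.1), its polyhedral version, and (a). □

Two examples with $\gamma_k\equiv1$ illustrate the conditions. For $a,b>0$, the pair $d_k=(k+1)^{-a}$, $r_k=(k+1)^{-b}$ satisfies (1.6)–(1.8) exactly when $a+\frac12\le b\le a+1$.

The second example shows that (1.7) cannot be omitted. Divide the indices into consecutive blocks of lengths $2,4,8,\dots$. Put $r_k=2^{-i^2}$ on the $i$th block, and let $d_k^2=\sum_{j\ge k}r_j^2$. Then (1.6) and (1.8) hold, and even $d_{k+1}^2=d_k^2-r_k^2$, in agreement with (2.2). However, if $k$ ends the $i$th block, then $d_{k-t}^2\le(t+2)r_k^2$ for $0\le t<2^i$. The left-hand side of (1.7) is then at least $\sum_{t<2^i}(t+2)^{-1}$, which is unbounded. So no run has curves comparable to these.

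If only the residual is prescribed, the constant factors can be removed.

**Theorem 3.2** *Let $\{\gamma_k\}$ satisfy (1.4), and let $\{r_k\}$ be positive with $(1-\gamma_k)r_k\le r_{k+1}\le r_k$. A run with $E_k/r_k\to1$ exists if and only if*

$$M:=r_0^2+\sum_{k=0}^\infty\gamma_kr_k^2<\infty.$$

*In that case the run can be chosen convex, with $D_0\le160\sqrt M$ and the following properties.*

(i) *If $\gamma_k$ is constant and $\{r_k^2\}$ is a convex sequence, then $E_k=r_k$ for all $k$.*

(ii) *If $\sum\gamma_kr_k=\infty$, then neither $\{z^k\}$ nor $\{u^k\}$ converges in norm.*

*Proof* Necessity follows from (2.2). Conversely, let $M<\infty$ and put $\beta_k=\gamma_kr_k^2/(4M)$. Then $\beta_k\le\gamma_k$ and $\sum\beta_k\le1/4$, so $\Pi_k=\prod_{j<k}(1-\beta_j)\ge3/4$. Define

$$s_0=r_0,\qquad s_{k+1}=s_k\min\Big\{\frac{r_{k+1}}{r_k},\,1-\beta_k\Big\},\qquad\sigma_k=60\sqrt M\,\Pi_k.$$

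We have $s_k\le r_k\le\sqrt M$ and $\sigma_k\ge45\sqrt M$. Hence $\alpha_k\le\beta_k$, and (2.10) holds.

The ratio $s_k/r_k$ is nonincreasing and at least $\Pi_k$, so it has a limit $c\in[3/4,1]$. Conditions (2.10) are unchanged when both sequences are divided by $c$. Lemma 2.5 then gives a convex run with $E_k=s_k/c$ and $D_0\le160\sqrt M$.

In case (i), let $\mu=r_k^2-r_{k+1}^2$. Convexity gives $r_{k+j}^2\ge r_k^2-j\mu$ for $j\ge0$. Therefore $\mu>0$ and $M\ge\gamma_kr_k^4/(2\mu)$. This means that $r_{k+1}^2\le(1-2\beta_k)r_k^2$, which implies $r_{k+1}\le(1-\beta_k)r_k$. So $s_k=r_k$ for all $k$, and $c=1$.

In case (ii), $\hat\sigma_k\ge45\sqrt M$, so $D_k$ is bounded away from zero. A norm limit of $\{z^k\}$ would lie in $Z^*$, because $E_k\to0$. Hence $\{z^k\}$ is not a Cauchy sequence, and by Lemma 2.5 neither is $\{u^k\}$. □

Thus, for the original method, monotonicity and square-summability are the only asymptotic restrictions on the residual. Part (ii) shows that such a residual curve forces convergence in norm only in the obvious case where it is summable.

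The factor $1+o(1)$ cannot be dropped in general. Let $\gamma_k\equiv1$, and let $r_k=2^{-i}$ on consecutive blocks of length $3^i$. This sequence is square-summable. If $E_k=r_k$ held for all $k$, then $e^k$ would be constant on each block by (2.3). The iterates would travel the distance $(3/2)^i$ along a straight line, contradicting (2.2).

The error, unlike the residual, cannot fall abruptly after a long stagnation. The next theorem makes this precise and shows that it is the only restriction on a nonincreasing error curve.

**Theorem 3.3** *Let $\gamma_k\equiv\gamma\in[1,2)$, let $\{d_k\}$ be positive and nonincreasing, and put $U_k=\sum_{j=0}^kd_j^{-2}$. A run with $D_k\asymp d_k$ exists if and only if there is $C\ge1$ such that*

$$d_k\le C\Big(d_l+\frac{l-k}{\sqrt{U_k}}\Big)\qquad\text{for all }k\le l<\infty. \tag{3.6}$$

*The run can then be chosen convex.*

*Proof* Every run satisfies $D_k\le D_l+\gamma(l-k)E_k$. Together with Corollary 2.1, this gives the necessity of (3.6).

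For the converse it suffices, by Theorem 3.1, to find a positive nonincreasing $\{r_k\}$ that satisfies (1.6)–(1.8) with some constant. If $\inf d_k>0$, then $r_k=1/(k+1)$ does so.

Suppose that $d_k\to0$. Partition the indices into the finite, possibly empty, blocks

$$\{k:\ 2^{-i-1}<d_k/d_0\le2^{-i}\},\qquad i=0,1,\dots.$$

Let $k^*$ be the last index in the block of $k$, and put $r_k=U_{k^*}^{-1/2}$. This sequence is nonincreasing, and (1.7) holds because $U_k\le U_{k^*}$. Moreover,

$$\sum_{j=k}^{k^*}r_j^2=\frac{k^*-k+1}{U_{k^*}}\le d_k^2.$$

Applying this also to the first index of each later block gives $\sum_{j\ge k}r_j^2\le3d_k^2$, and hence (1.6).

For (1.8) we need only consider $l\le\infty$ with $d_l<d_k/(4C)$. Let $m$ be the first index with $d_m<d_k/(2C)$, and set $\nu=(m-1)^*$ and $N=\nu-k+1$. Then $d_\nu>d_{m-1}/2\ge d_k/(4C)$, so $k\le\nu<l$. Applying (3.6) to $k$ and $m$ gives $N\ge m-k\ge d_k\sqrt{U_k}/(2C)$. Consequently,

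$$U_\nu\le U_k+\frac{16C^2N}{d_k^2}\le\frac{20C^2N^2}{d_k^2},\qquad\sum_{k\le j<l}r_j\ge\frac N{\sqrt{U_\nu}}\ge\frac{d_k}{5C}.$$

This proves (1.8). □

The necessary conditions used only the firm nonexpansiveness of $e(\cdot,\lambda)$. The examples are Krasnosel'skiĭ–Mann iterations of the nonexpansive mapping $R_A^\lambda\circ R_B^\lambda$, and also relaxed proximal point iterations [8]. The three characterizations therefore hold as well for the Krasnosel'skiĭ–Mann iteration in Hilbert spaces with weights $\gamma_k/2$, and for the relaxed proximal point algorithm for maximal monotone operators with a fixed proximal parameter.

The constants in (3.1) depend on neither $n$ nor $N$. So, up to constant factors, Corollary 2.1 contains every dimension-free restriction on the two curves, even for polyhedral convex minimization in $\mathbb R^n$. Our results do not determine the possible behavior as $k\to\infty$ in one fixed finite dimension, nor do they list the curves that are attained exactly.
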